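# A Short Proof of the Limit Theorem for the Proximal Bootstrap with Estimated Constraints

Claude

*Autonomous unpublished manuscript*

We give a short proof of Theorem 2 of Li (2022), which finds the limit law of an extremum estimator under smooth estimated constraints and shows that the proximal bootstrap reproduces it. The objective may be nonsmooth and nonconvex. As in that paper, the population constraints are fixed, their active gradients are linearly independent, and the Lagrangian formed with the sample multipliers has a positive definite quadratic expansion. We also state the regularity conditions that the original proof uses without listing. One lemma, proved by completing a square and solving a fixed point equation, gives the rate, the limit and the bootstrap limit, without epi-convergence or sensitivity theory. If the expansion is assumed for the population multipliers instead, the lemma shows that the estimator has the same limit, but that the bootstrap can fail when an inequality has a positive multiplier. One extra linear term repairs it, under a rate condition on the score.

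Keywords: bootstrap, estimated constraints, Lagrange multipliers, quadratic programming

## 1 Introduction

This paper concerns estimators that minimize a sample objective subject to finitely many smooth equalities and inequalities, which may themselves be estimated. The ordinary bootstrap can fail for such estimators (Andrews (2000)). The proximal bootstrap of Li (2022) replaces each bootstrap optimization by a quadratic program and shrinks the bootstrap noise, as in the numerical bootstrap of Hong and Li (2020). Her main result, Theorem 2, says that the estimator and its proximal bootstrap have the same limit when the constraints do not drift.

Her proof has several stages. It obtains the $\sqrt n$ rate by adapting Pollard (1984), linearizes the feasible set, and passes to the limit by epi-convergence in distribution (Knight (1999)). It then invokes a sensitivity theorem of Shapiro (1988) to turn some inequalities into equalities. The bootstrap requires its own consistency argument and a conditional argmin theorem for epi-convergence.

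We replace these stages by one identity. After completing the square at the solution of the approximating quadratic program, the local objective is a constant, plus the squared distance to that solution, plus a term that is nonnegative on the feasible set, plus a small remainder. A nearby feasible point makes the nonnegative term vanish. Comparing the minimizer with this point shows that the squared distance tends to zero. This is Lemma 5.1, and it applies unchanged to the estimator and to the bootstrap.

Our Theorem 1 is Li's theorem, with the conditions implicit in her proof made explicit (Remark 1). Her quadratic expansion uses the sample multipliers, and this is restrictive even for a sign-constrained mean. Theorem 2 therefore treats the expansion with population multipliers. Under that assumption the bootstrap can be inconsistent. We characterize when this happens and give a correction, valid under one additional rate condition.

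The ingredients have a long history. Quadratic programming limits of this kind are due to Shapiro (1989, 1993), and King and Rockafellar (1993) obtain related limits from generalized equations. Geyer (1994) and Andrews (1999) treat non-random constraint sets, and Brunel (2025) treats convex problems. Liao and Kroer (2024) use epi-convergence to bootstrap constrained estimators of market equilibria.

Comparing an estimator with the minimizer of an approximating quadratic goes back to Chernoff (1954) and Pollard (1985). Restoring feasibility through a right inverse and a fixed point is the method of Graves (1950) and Halkin (1974). Bounding a perturbed program from below with the multipliers of an auxiliary program is standard in perturbation analysis (Bonnans and Shapiro (2000)). Our contribution is to combine these devices so that no preliminary rate, convergence of sets, or argmin theorem is needed.

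All references to Li's results are to the manuscript of August 26, 2022. We have not compared it with the later version, Li (2025). We do not treat her Theorems 1 and 3, on abstract constraint sets and on uniform coverage.

Section 2 states the assumptions and theorems. Section 3 works through an example, and Section 4 concludes. Section 5 is the Appendix, which contains the proofs.

## 2 Proximal Bootstrap

### 2.1 Notation

The data are i.i.d. with law $P$, empirical measure $P_n$ and bootstrap empirical measure $P_n^*$. The bootstrap weights are multinomial, or are wild or exchangeable weights satisfying the conditions of the bootstrap central limit theorem cited in Section 5.1.2. The symbols $o_P$ and $O_P$ refer to the joint law of data and weights, and "w.p.a.1" means with probability approaching one. Estimators are taken to be measurable, and outer probability is used for other quantities.

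Weak convergence is written $\rightsquigarrow$. We write $Y_n^*\rightsquigarrow_{\mathbb W}Y$ if $\sup_{f\in BL_1}|E_{\mathbb W}f(Y_n^*)-Ef(Y)|=o_P(1)$. Here $E_{\mathbb W}$ integrates over the weights, and $BL_1$ consists of the functions with supremum norm and Lipschitz constant at most one.

Let $\mathbb B\subset\mathbb R^d$ be compact, and let $\mathcal E$ and $\mathcal I$ be finite. The estimator $\hat\beta_n$ minimizes $\hat Q_n$ over
$$C=\{\beta\in\mathbb B: f_{nj}(\beta)=0\text{ for }j\in\mathcal E,\ f_{nj}(\beta)\le0\text{ for }j\in\mathcal I\}.$$
The parameter $\beta_0$ solves the same problem with functions $Q$ and $f_{0j}$ that do not depend on $n$. Put
$$l(\beta_0)=\nabla Q(\beta_0),\quad H_0=\nabla^2Q(\beta_0),\quad F_{0j}=\nabla f_{0j}(\beta_0),\quad G_{0j}=\nabla^2f_{0j}(\beta_0),\quad F_{nj}=\nabla f_{nj}.$$
The sample score $\hat l_n$ need not be a gradient.

The active inequalities are $\mathcal I^*=\{j\in\mathcal I:f_{0j}(\beta_0)=0\}$, and $\mathcal A=\mathcal E\cup\mathcal I^*$. The matrix $F_0$ has columns $F_{0j}$, $j\in\mathcal A$. Likewise, vectors of constraints or multipliers written without the index $j$ contain only the coordinates in $\mathcal A$. Sums over $j$ run over $\mathcal E\cup\mathcal I$.

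A dagger marks a condition that Li's proof uses but her statement does not list. The first assumption describes the population problem and the convergence of the sample problem to it.

**Assumption 1.**

*(i) $\beta_0$ is interior to $\mathbb B$.† The functions $Q$ and $f_{0j}$ are twice continuously differentiable at $\beta_0$. In probability, $\hat Q_n\to Q$ and $f_{nj}\to f_{0j}$ uniformly on $\mathbb B$, and $\hat\beta_n\to\beta_0$.*

*(ii) $F_0$ has full column rank. There are multipliers $\lambda_{0j}$, nonnegative on $\mathcal I^*$ and zero outside $\mathcal A$, with $l(\beta_0)+F_0\lambda_0=0$. The matrix $B_0=H_0+\sum_j\lambda_{0j}G_{0j}$ is positive definite.*

*(iii) Each $f_{nj}$ is continuously differentiable, and $\sup_{\|\beta-\beta_0\|\le\delta_n}\|F_{nj}(\beta)-F_{0j}\|=o_P(1)$ for every $\delta_n\to0$.†*

### 2.2 Limiting Quadratic Programs

Define the cone
$$K=\{y\in\mathbb R^{\mathcal A}:y_j=0\text{ for }j\in\mathcal E,\ y_j\le0\text{ for }j\in\mathcal I^*\}.$$
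Call $\lambda\in\mathbb R^{\mathcal A}$ *admissible* if $\lambda_j\ge0$ for all $j\in\mathcal I^*$. Then $\lambda'y\le0$ on $K$. For admissible $\lambda$, let
$$S_\lambda(z,u)=\arg\min_h\Big\{z'h+\tfrac12h'B_0h:\ u+F_0'h\in K,\ \ \lambda'(u+F_0'h)=0\Big\}.$$
The last restriction turns each inequality with $\lambda_j>0$ into an equality.

Put $R=F_0(F_0'F_0)^{-1}$, so that $F_0'R=I$. The restrictions say that $h+Ru$ lies in the fixed closed convex cone $\{k:F_0'k\in K,\ \lambda'F_0'k=0\}$. Let $\Pi_\lambda$ be the projection onto this cone in the norm $\|h\|_{B_0}=(h'B_0h)^{1/2}$. Then
$$S_\lambda(z,u)=\Pi_\lambda(Ru-B_0^{-1}z)-Ru.$$
Projections onto closed convex sets are nonexpansive, so $S_\lambda$ is well defined and Lipschitz.

### 2.3 Constrained Estimators with Estimated Constraints

Let $\bar\beta_n$ be an initial estimator and put $\bar F_{nj}=F_{nj}(\bar\beta_n)$. Let $\bar H_n$, $\bar G_{nj}$ and $\bar\lambda_{nj}$ estimate $H_0$, $G_{0j}$ and $\lambda_{0j}$. With stars denoting bootstrap analogs, define the processes
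$$W_n^*=\sqrt n(\hat l_n^*-\hat l_n),\qquad U_{nj}^*=\sqrt n(f_{nj}^*-f_{nj}),\qquad V_{nj}^*=\sqrt n(F_{nj}^*-F_{nj}),$$
and set
$$\bar Z_n^*=W_n^*(\bar\beta_n)+\sum_j\bar\lambda_{nj}V_{nj}^*(\bar\beta_n),\qquad \bar B_n=\bar H_n+\sum_j\bar\lambda_{nj}\bar G_{nj}.$$
For a scaling sequence $\alpha_n>0$, the proximal bootstrap estimator $\hat\beta_n^*$ minimizes
$$\hat A_n^*(\beta)=\alpha_n(\beta-\bar\beta_n)'\bar Z_n^*+\tfrac12(\beta-\bar\beta_n)'\bar B_n(\beta-\bar\beta_n)$$
over $C^*$. This is the set of $\beta\in\mathbb B$ at which
$$f_{nj}(\bar\beta_n)+\bar F_{nj}'(\beta-\bar\beta_n)+\alpha_nU_{nj}^*(\bar\beta_n)\tag{1}$$
is zero for $j\in\mathcal E$ and nonpositive for $j\in\mathcal I$.

The next assumption gives the limit of the sampling noise and of its bootstrap analog. Write
$$Z_n=\sqrt n\Big(\hat l_n(\beta_0)+\sum_j\lambda_{0j}F_{nj}(\beta_0)\Big),\quad U_n=\sqrt nf_n(\beta_0),\quad Z_n^*=W_n^*(\beta_0)+\sum_j\lambda_{0j}V_{nj}^*(\beta_0).$$

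**Assumption 2.** *Jointly,† $(Z_n,U_n)\rightsquigarrow(Z,U)$ and $(Z_n^*,U_n^*(\beta_0))\rightsquigarrow_{\mathbb W}(Z,U)$.*

The third assumption allows us to replace $\bar\beta_n$ by $\beta_0$ in the bootstrap processes. "Locally uniformly" means uniformly over $\|\beta-\beta_0\|\le\delta_n$, for every $\delta_n\to0$.

**Assumption 3.**

*(i) $\sqrt n(\bar\beta_n-\beta_0)=O_P(1)$, and $\bar H_n$, $\bar G_{nj}$ and $\bar\lambda_{nj}$ are consistent.*

*(ii) $W_n^*(\beta)=\sqrt n(P_n^*-P_n)g(\cdot,\beta)+o_P(1)$ locally uniformly.† The class $\{g(\cdot,\beta)-g(\cdot,\beta_0):\|\beta-\beta_0\|\le\rho\}$ is Donsker for some $\rho>0$, and $P\|g(\cdot,\beta)-g(\cdot,\beta_0)\|^2\to0$ as $\beta\to\beta_0$.*

*(iii) For every $j$, $U_{nj}^*(\beta)-U_{nj}^*(\beta_0)$ and $V_{nj}^*(\beta)-V_{nj}^*(\beta_0)$ are $o_P(1)$ locally uniformly. Also $U_{nj}^*(\beta_0)=O_P(1)$ and $V_{nj}^*(\beta_0)=O_P(1)$.†*

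The last assumption is Li's Assumption 6. Say that a random function $L_n$ *has the quadratic expansion* if, for every $\delta_n\to0$,
$$\sup_{\|h\|\le\sqrt n\delta_n}\frac{\big|nL_n(\beta_0+h/\sqrt n)-nL_n(\beta_0)-Z_n'h-\frac12h'B_0h\big|}{1+\|h\|^2}=o_P(1).\tag{2}$$

**Assumption 4.** *Let $\lambda_{nj}$ be optimal multipliers for $\hat\beta_n$, in the sense that $\lambda_{nj}f_{nj}(\hat\beta_n)=0$ for all $j$ and $\hat\beta_n$ minimizes $\hat{\mathcal L}_n=\hat Q_n+\sum_j\lambda_{nj}f_{nj}$ over $C$.† Then $\hat{\mathcal L}_n$ has the quadratic expansion.*

These multipliers are consistent for $\lambda_0$. Li takes this as given, and we verify it in Section 5.2.1.

Let $\mathcal I_+^*=\{j\in\mathcal I^*:\lambda_{0j}>0\}$. The limit in her theorem is
$$\mathcal J=S_{\lambda_0}(Z,U)=\arg\min_{h\in\Sigma}\Big\{Z'h+\tfrac12h'B_0h\Big\},$$
$$\Sigma=\{h:U_j+F_{0j}'h=0\text{ for }j\in\mathcal E\cup\mathcal I_+^*,\ \ U_j+F_{0j}'h\le0\text{ for }j\in\mathcal I^*\setminus\mathcal I_+^*\},$$
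where $Z$ is her $W_0+\sum_j\lambda_{0j}V_{0j}$. We also write $\mathcal J_0=S_0(Z,U)$ for the minimizer when all the constraints in $\mathcal I^*$ remain inequalities. Its feasible set contains $\Sigma$, so $\mathcal J_0=\mathcal J$ whenever $\mathcal J_0\in\Sigma$.

**Theorem 1** (Li (2022), Theorem 2)**.** *Under Assumptions 1–4, for any $\alpha_n\to0$ with $\sqrt n\alpha_n\to\infty$,*
$$\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow\mathcal J\qquad\text{and}\qquad\frac{\hat\beta_n^*-\hat\beta_n}{\alpha_n}\rightsquigarrow_{\mathbb W}\mathcal J.$$

**Remark 1.** The daggered conditions enter Li's proof as follows.

- Interiority is used when $\mathbb B$ is dropped from the set of feasible directions. The point $\beta_0$ may still lie on the boundary of the constraints.
- Convergence of the constraint gradients is used at mean values and at $\bar\beta_n$.
- Joint convergence is needed to define the law of $\mathcal J$.
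- Uniformity in Assumption 3(ii) is used to evaluate the score at $\bar\beta_n$.
- The bound on $V_{nj}^*(\beta_0)$ is used to replace $\bar\lambda_{nj}$ by $\lambda_{0j}$.
- The property $\hat\beta_n=\arg\min_C\hat{\mathcal L}_n$ is the starting point of her derivation of the limit.

Section 5.2.2 shows that the theorem is false if the first, second or last of these is omitted. Every undaggered condition is among her hypotheses. We do not need her condition (ii) on bootstrap consistency, uniqueness of $\hat\beta_n$, or positive definiteness of $H_0$.

### 2.4 Population Multipliers

For a smooth problem, Taylor's theorem gives (2) for the Lagrangian with multipliers $\lambda_0$. Using $\lambda_n$ instead adds a term close to $\sqrt n(\lambda_n-\lambda_0)'F_0'h$, which is usually not negligible. The following alternative to Assumption 4 is therefore of interest.

**Assumption 5.** *The function $\hat Q_n+\lambda_0'f_n$ has the quadratic expansion.*

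**Theorem 2.** *Suppose Assumptions 1–3 and 5 hold, $\alpha_n\to0$ and $\sqrt n\alpha_n\to\infty$.*

*(a) $\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow\mathcal J$.*

*(b) $(\hat\beta_n^*-\hat\beta_n)/\alpha_n\rightsquigarrow_{\mathbb W}\mathcal J_0$. The laws of $\mathcal J_0$ and $\mathcal J$ agree if and only if $\mathcal J_0\in\Sigma$ almost surely. In particular, they agree if $\mathcal I_+^*$ is empty.*

*(c) Let $\tilde\beta_n^*$ minimize $\hat A_n^*(\beta)+\hat l_n(\bar\beta_n)'(\beta-\bar\beta_n)$ over $C^*$. If*
$$\hat l_n(\bar\beta_n)+\sum_j\lambda_{0j}\bar F_{nj}=o_P(\alpha_n),\tag{3}$$
*then $(\tilde\beta_n^*-\hat\beta_n)/\alpha_n\rightsquigarrow_{\mathbb W}\mathcal J$.*

**Remark 2.** Since $Z_n=O_P(1)$, condition (3) holds whenever $\hat l_n$ and the $F_{nj}$ change by $O_P(n^{-1/2})$ between $\beta_0$ and $\bar\beta_n$. The term added in (c) is the usual gradient term of sequential quadratic programming (Nocedal and Wright (2006), Chapter 18).

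## 3 Example: A Sign-Constrained Mean

Let $X_i\sim N(\mu,1)$ with $\mu\le0$, and take $\mathbb B=[-1,1]$. Minimize $\hat Q_n(\beta)=\frac12(\beta-\bar X_n)^2$ subject to $-\beta\le0$, and use $\hat l_n(\beta)=\beta-\bar X_n$ and $\bar\beta_n=\hat\beta_n$. Then $\beta_0=0$, $\lambda_0=-\mu$, $U=0$ and $Z\sim N(0,1)$.

Assumption 5 holds with zero remainder. With the Karush–Kuhn–Tucker (KKT) multiplier $\lambda_n=\max\{-\bar X_n,0\}$, the remainder in (2) is $-\sqrt n(\lambda_n-\lambda_0)h$. It does not vanish, so Assumption 4 fails for this multiplier.

If $\mu=0$, then $\mathcal J=\mathcal J_0=\max\{-Z,0\}$, and Theorem 2 shows that the proximal bootstrap is consistent. If $\mu<0$, then w.p.a.1
$$\hat\beta_n=0,\qquad \hat\beta_n^*/\alpha_n=\max\{\sqrt n(\bar X_n^*-\bar X_n),0\}.$$
Thus $\mathcal J=0$, while the bootstrap limit is not degenerate. Theorem 1 is therefore false with Assumption 5 in place of Assumption 4. The corrected estimator is $\tilde\beta_n^*=\max\{\bar X_n+\alpha_n\sqrt n(\bar X_n^*-\bar X_n),0\}$ w.p.a.1, which is zero w.p.a.1, as it should be.

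## 4 Conclusion

With fixed, linearly independent active constraints and a positive definite expansion of the Lagrangian, the estimator and its proximal bootstrap are each within $o_P(1)$, after scaling, of a Lipschitz function of their noise. A single completed square proves both facts. It also shows when the two limits agree.

## 5 Appendix

### 5.1 Proofs of Theorems

#### 5.1.1 The Comparison Lemma

**Lemma 5.1.** *Let $\lambda$ be admissible, $t_n\to\infty$ and $(z_n,u_n)=O_P(1)$. Let $D_n\subseteq\mathbb R^d$ be random sets that contain each fixed ball w.p.a.1. Let $M_n$ and $\phi_n$ be random functions on $D_n$, with $\phi_n$ continuous, such that*
$$M_n(h)+t_n\lambda'\phi_n(h)=z_n'h+\tfrac12h'B_0h+r_n(h),\qquad\phi_n(h)=u_n+F_0'h+e_n(h),$$
$$\sup_{h\in D_n}\frac{|r_n(h)|+\|e_n(h)\|}{1+\|h\|^2}=o_P(1).$$
*Then $\{h\in D_n:\phi_n(h)\in K\}$ is nonempty w.p.a.1. If $h_n$ minimizes $M_n$ over this set w.p.a.1, then $h_n=S_\lambda(z_n,u_n)+o_P(1)$.*

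**Proof.** Put $s_n=S_\lambda(z_n,u_n)$ and $y_n=u_n+F_0's_n$, so that $y_n\in K$ and $\lambda'y_n=0$. The KKT conditions of this quadratic program give a vector $\nu_n$ with
$$z_n+B_0s_n+F_0\nu_n=0,\qquad\nu_n'y_n=0,\qquad\nu_{nj}\ge0\ \text{ if }j\in\mathcal I^*\text{ and }\lambda_j=0.$$
Both $s_n$ and $\nu_n=-R'(z_n+B_0s_n)$ are $O_P(1)$. Hence $t_n\lambda+\nu_n$ is admissible w.p.a.1.

Now expand the quadratic around $s_n$. Its linear term is
$$(z_n+B_0s_n)'(h-s_n)=-\nu_n'(u_n+F_0'h-y_n)=-\nu_n'\phi_n(h)+\nu_n'e_n(h).$$
With $c_n=z_n's_n+\frac12s_n'B_0s_n$, we obtain, uniformly on $D_n$,
$$M_n(h)=c_n+\tfrac12\|h-s_n\|_{B_0}^2-(t_n\lambda+\nu_n)'\phi_n(h)+o_P(1)(1+\|h\|^2).\tag{4}$$

The closed unit ball around $s_n$ lies in $D_n$ w.p.a.1, and $e_n=o_P(1)$ uniformly on it. So w.p.a.1 the continuous map $h\mapsto s_n-Re_n(h)$ sends this ball into itself. By Brouwer's theorem it has a fixed point $k_n$. Then $k_n-s_n=o_P(1)$ and
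$$\phi_n(k_n)=u_n+F_0's_n-F_0'Re_n(k_n)+e_n(k_n)=y_n.$$
Thus $k_n$ is feasible. Since $(t_n\lambda+\nu_n)'y_n=0$, (4) gives $M_n(k_n)=c_n+o_P(1)$.

At $h_n$ we have $-(t_n\lambda+\nu_n)'\phi_n(h_n)\ge0$ w.p.a.1, because $\phi_n(h_n)\in K$. So $M_n(h_n)\le M_n(k_n)$, (4) and $s_n=O_P(1)$ give
$$\tfrac12\|h_n-s_n\|_{B_0}^2\le o_P(1)\big(1+\|h_n-s_n\|^2\big).$$
As $B_0$ is positive definite, $h_n-s_n=o_P(1)$. ∎

In our applications $e_n$ has derivative $o_P(1)$, so the contraction principle can replace Brouwer's theorem.

#### 5.1.2 Proof of Theorem 1

*Step 1: the estimator.* Choose $\delta_n\to0$ so slowly that $\sqrt n\delta_n\to\infty$ and $\|\hat\beta_n-\beta_0\|\le\delta_n$ w.p.a.1. Set
$$D_n=\{h:\|h\|\le\sqrt n\delta_n\},\qquad\phi_n(h)=\sqrt nf_n(\beta_0+h/\sqrt n).$$
By Assumption 1(i), w.p.a.1 the $\delta_n$-ball around $\beta_0$ lies in $\mathbb B$ and the inactive constraints hold throughout it. For $h\in D_n$, the condition $\beta_0+h/\sqrt n\in C$ is then equivalent to $\phi_n(h)\in K$. By the mean value theorem and Assumption 1(iii),
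$$\phi_n(h)=U_n+F_0'h+o_P(1)\|h\|\quad\text{uniformly on }D_n.\tag{5}$$
By Assumption 4, Lemma 5.1 applies with $\lambda=0$ and $M_n(h)=n\hat{\mathcal L}_n(\beta_0+h/\sqrt n)-n\hat{\mathcal L}_n(\beta_0)$. It gives
$$\hat h_n:=\sqrt n(\hat\beta_n-\beta_0)=S_0(Z_n,U_n)+o_P(1)\rightsquigarrow\mathcal J_0.$$

*Step 2: the limit is $\mathcal J$.* For $j\in\mathcal I_+^*$, consistency of the multipliers gives $\lambda_{nj}>0$ w.p.a.1, and hence $f_{nj}(\hat\beta_n)=0$. So $\lambda_0'\phi_n(\hat h_n)=0$ w.p.a.1. By (5) and Step 1, this quantity converges in law to $\lambda_0'(U+F_0'\mathcal J_0)$, which must therefore vanish almost surely. Thus $\mathcal J_0\in\Sigma$ and $\mathcal J_0=\mathcal J$ almost surely.

*Step 3: the bootstrap.* We use the equicontinuity part of the bootstrap central limit theorem: if $\mathcal G$ is a Donsker class containing $0$ and $\eta_n\to0$, then
$$\sup\{|\sqrt n(P_n^*-P_n)g|:g\in\mathcal G,\ Pg^2\le\eta_n\}=o_P(1).$$
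See van der Vaart and Wellner (1996), Theorems 3.6.1, 2.9.6 and 3.6.13, for multinomial, wild and exchangeable weights respectively. Together with Assumption 3, this gives
$$\bar Z_n^*=Z_n^*+o_P(1),\qquad U_{nj}^*(\bar\beta_n)=U_{nj}^*(\beta_0)+o_P(1),\qquad\bar B_n=B_0+o_P(1).$$
By Assumption 1(iii), $\bar F_{nj}=F_{0j}+o_P(1)$. By (5), $f_{nj}(\bar\beta_n)=O_P(n^{-1/2})=o_P(\alpha_n)$ for $j\in\mathcal A$.

Substitute $\beta=\bar\beta_n+\alpha_nh$. Divide $\hat A_n^*$ by $\alpha_n^2$, and divide the active constraints (1) by $\alpha_n$. The results are
$$M_n(h)=h'\bar Z_n^*+\tfrac12h'\bar B_nh,\qquad\phi_{nj}(h)=\frac{f_{nj}(\bar\beta_n)}{\alpha_n}+U_{nj}^*(\bar\beta_n)+\bar F_{nj}'h.\tag{6}$$
Let $D_n$ consist of the $h$ for which $\beta$ lies in $\mathbb B$ and satisfies the constraints (1) with $j\notin\mathcal A$. For such $j$, (1) converges in probability to $f_{0j}(\beta_0)<0$, uniformly over bounded $h$. So $D_n$ contains each fixed ball w.p.a.1.

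Lemma 5.1 now applies with $\lambda=0$ and $(z_n,u_n)=(Z_n^*,U_n^*(\beta_0))$. It shows that the compact set $C^*$ is nonempty w.p.a.1, so that $\hat\beta_n^*$ exists. Since $\bar\beta_n-\hat\beta_n=O_P(n^{-1/2})=o_P(\alpha_n)$, it also gives
$$\frac{\hat\beta_n^*-\hat\beta_n}{\alpha_n}=S_0\big(Z_n^*,U_n^*(\beta_0)\big)+\xi_n,\qquad\xi_n=o_P(1).$$
For $f\in BL_1$, dropping $\xi_n$ changes $E_{\mathbb W}f$ by at most $E_{\mathbb W}\min\{2,\|\xi_n\|\}$, whose mean tends to zero. Because $S_0$ is Lipschitz, $f\circ S_0$ belongs to a fixed multiple of $BL_1$. Assumption 2 therefore yields conditional convergence to $\mathcal J_0$, which equals $\mathcal J$ by Step 2. ∎

#### 5.1.3 Proof of Theorem 2

(a) Keep $D_n$ and $\phi_n$ from Step 1. Take $\lambda=\lambda_0$, $t_n=\sqrt n$ and
$$M_n(h)=n\hat Q_n(\beta_0+h/\sqrt n)-n\hat Q_n(\beta_0)-n\lambda_0'f_n(\beta_0).$$
Assumption 5 is exactly the required expansion of $M_n+t_n\lambda_0'\phi_n$. Lemma 5.1 gives $\hat h_n=S_{\lambda_0}(Z_n,U_n)+o_P(1)\rightsquigarrow\mathcal J$.

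(b) Step 3 used Assumption 4 only to obtain the rate of $\hat\beta_n$, which (a) now supplies, and to identify $\mathcal J_0$ with $\mathcal J$. So the bootstrap limit is $\mathcal J_0$. If $\mathcal J_0\in\Sigma$ almost surely, then $\mathcal J_0=\mathcal J$ almost surely.

Conversely, we always have $\lambda_0'(U+F_0'\mathcal J_0)\le0=\lambda_0'(U+F_0'\mathcal J)$. If the two laws agree, the nonnegative variable $\arctan(\lambda_0'F_0'\mathcal J)-\arctan(\lambda_0'F_0'\mathcal J_0)$ has mean zero. Hence $\lambda_0'(U+F_0'\mathcal J_0)=0$ almost surely, which says that $\mathcal J_0\in\Sigma$.

(c) Repeat Step 3 with $\lambda=\lambda_0$ and $t_n=1/\alpha_n$. Add to $M_n$ in (6) the new term $t_n\hat l_n(\bar\beta_n)'h$ and the constant $-t_n\lambda_0'\phi_n(0)$. Then
$$M_n(h)+t_n\lambda_0'\phi_n(h)=h'\Big[\bar Z_n^*+\alpha_n^{-1}\Big(\hat l_n(\bar\beta_n)+\sum_j\lambda_{0j}\bar F_{nj}\Big)\Big]+\tfrac12h'\bar B_nh.$$
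By (3), the bracket is $Z_n^*+o_P(1)$. The rest of Step 3 goes through with $S_{\lambda_0}$ in place of $S_0$. ∎

### 5.2 Additional Results

#### 5.2.1 Consistency of the Sample Multipliers

Suppose Assumptions 1, 2 and 4 hold. For $j\notin\mathcal A$ we have $f_{nj}(\hat\beta_n)<0$, and so $\lambda_{nj}=0$, w.p.a.1.

Choose $\delta_n\to0$ with $\sqrt n\delta_n\to\infty$ and $\sup_{\mathbb B}|\hat Q_n-Q|=o_P(\delta_n)$. For a unit vector $v$, consider the quotient
$$\delta_n^{-1}\big[\hat{\mathcal L}_n(\beta_0+\delta_nv)-\hat{\mathcal L}_n(\beta_0)\big].$$
By (2) it is $o_P(1)$. By Assumption 1 it equals $v'F_0(\lambda_n-\lambda_0)+o_P(1)(1+\|\lambda_n\|)$. Let $v$ run over a basis. Since $F_0$ has full column rank, $\lambda_n-\lambda_0=o_P(1)$.

#### 5.2.2 Three Conditions That Cannot Be Omitted

Let $X_i\sim N(0,1)$. Each example has $\beta_0=0$ and satisfies (2).

*Interiority.* Take $\mathbb B=[0,1]$, no constraints, and $\hat Q_n=\frac12(\beta-\bar X_n)^2$. Then $\mathcal J$ is standard normal, but $\hat\beta_n\ge0$.

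*Convergence of the gradients.* Take $\mathbb B=[-1,1]^2$ and $\hat Q_n=\frac12\|\beta-(\bar X_n,\bar X_n)'\|^2$. Impose the equality $\beta_1-n^{-1/4}\psi(n^{1/4}\beta_2)=0$, where $\psi$ is smooth and bounded with $\psi(t)=t$ on $[-1,1]$. The constraint function converges uniformly to $\beta_1$, so $\mathcal J_1=0$. But w.p.a.1 $\hat\beta_n=(\bar X_n,\bar X_n)'$, with multiplier zero.

*The meaning of optimal multipliers.* Take $\mathbb B=[-1,1]$, the constraint $-\beta\le0$, the score $\hat l_n=\beta-\bar X_n$, and
$$\hat Q_n(\beta)=\tfrac12(\beta-\bar X_n)^2+2|\bar X_n|\beta+n^{-1}\bar X_n\sin(n\beta).$$
Its derivative is at least $\beta$, so $\hat\beta_n=0$. The first order conditions hold with $\lambda_n=2|\bar X_n|$, and the resulting Lagrangian satisfies (2). Yet $\mathcal J=\max\{-Z,0\}$ with $Z\sim N(0,1)$. First order conditions alone therefore cannot replace the minimizing property in Assumption 4.
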